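# Worst-Case Shape Limits for Equitable Voronoi Partitioning of a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equitable partitioning policy gives each of $m$ agents a subregion carrying the same workload. Pavone, Arsie, Frazzoli and Bullo compute such partitions as power diagrams, and try to keep the diagram close to a Voronoi diagram and its cells round. We show that, for general workload densities on a square, these objectives are incompatible. For each $m$ we construct a positive density for which every equitable Voronoi diagram has mean isoperimetric ratio $O(\log m/m)$. Allowing a mean Voronoi defect and a mean workload error of total size $\delta\le 1/2$ adds only $O(\delta\log^2(1/\delta))$. Conversely, every positive density on the square admits an equitable Voronoi diagram with mean isoperimetric ratio $\Omega(\log m/m)$, if generators may lie outside the square. With that convention, the worst-case order is exactly $\log m/m$. It stays the same if every neighboring pair is allowed a defect up to a fixed $\theta<1$.

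## I. Introduction

A team of mobile agents can share a workload by dividing its workspace into subregions of equal load. The shape of the subregions matters, since an agent assigned to a thin sliver travels far to serve a small area. It is also convenient for the partition to be a Voronoi diagram, so that each request goes to the nearest generator.

Pavone, Arsie, Frazzoli and Bullo [1] designed distributed laws that reach an equitable power diagram by adjusting the weights. They use the positions of the generators to pursue both secondary objectives, and they evaluate the outcome by a workload error, a *Voronoi defect* $\eta$, and a mean *isoperimetric ratio* $Q$. Their simulations, with ten agents in a square, give $\eta$ between $0.01$ and $0.02$ and $Q$ near $0.75$ on average. No guarantee on $\eta$ or $Q$ is proved. We ask what any policy, even a centralized one, could guarantee for all densities on the square.

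This paper makes two contributions. First, for each $m$ we give a density on which small defect and small error force small $Q$. For equitable Voronoi diagrams the bound is $Q=O(\log m/m)$. Every convex partition of the square has $Q\ge\pi/(4m)$, so on this density the best equitable Voronoi diagram is within a logarithmic factor of the worst convex partition. The same density has an unrestricted equitable power diagram with $Q$ bounded below by an absolute constant. Second, we show that the order $\log m/m$ is attained for every positive density, when generators may lie anywhere in the plane.

The closest earlier results are in [1]. Equitable Voronoi diagrams exist for constant densities on convex sets, and they can fail to exist on a line, where a long cell cannot sit between two short ones. Our example repeats that mechanism at many scales. In the plane it constrains shape rather than existence.

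Power diagrams with prescribed masses go back to Aurenhammer, Hoffmann and Aronov [2]. Fat convex partitions with prescribed *areas* are constructed in [3], [4], and partitions of Ahlfors regular spaces into sets of prescribed measure and small diameter in [5]. None of these imposes a Voronoi condition. Equal-area Voronoi diagrams are optimized numerically in [6]. We know of no earlier worst-case bound on the shape of equitable Voronoi cells, and of no bound relating $\eta$ to $Q$.

Section II collects some geometric facts, and Section III states the problem. Section IV proves the impossibility result, and Section V gives the matching construction. Section VI concludes. Two lemmas are proved in the Appendix.

## II. Background

### A. Notation

The workspace is $A=[0,1]^2$. A *density* is an integrable function $\lambda$ that is positive on $A$ and zero elsewhere. We write $\lambda(S)=\int_S\lambda$ and normalize $\lambda(A)=m$, so a partition into $m$ cells is *equitable* when each cell has workload $1$. The letters $c,C$ denote positive absolute constants whose values may change.

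### B. Power Diagrams and the Voronoi Defect

Distinct points $g_1,\dots,g_m\in\mathbb R^2$ and real weights $w_i$ define the cells
$$V_i=\{x\in A:\ \|x-g_i\|^2-w_i\le\|x-g_j\|^2-w_j\ \text{ for all } j\}.$$
Equal weights give the Voronoi diagram. For any positions, some choice of weights is equitable [2], [1, Theorem V.1].

Two cells are *neighbors* if they share a side. Their *defect* is
$$\eta_{ij}=|w_i-w_j|/\|g_i-g_j\|^2 .$$
As in [1], this is the distance from their bisector to the midpoint of $g_ig_j$, divided by $\|g_i-g_j\|/2$.

**Lemma II.1.** *Let $V_i$ have nonempty interior.*

*(a) If $V_i$ misses $\partial A$ and $\eta_{ij}\le1$ for all its neighbors, then $g_i\in V_i$.*

*(b) If $\eta_{ij}<1$ and $x\in V_i\cap V_j$, then $\|x-g_j\|\le\frac{1+\eta_{ij}}{1-\eta_{ij}}\|x-g_i\|$.*

*Proof.* The bisector meets the line $g_ig_j$ orthogonally at $g_i+t(g_j-g_i)$, where $|2t-1|=\eta_{ij}$. In (a), $V_i$ is the intersection of the half-planes given by its neighbors, and each contains $g_i$ because $t\ge0$. (Compare [7, Proposition 1].) In (b), the two distances are hypotenuses of right triangles with a common leg, and the other legs are in the ratio $(1-t):t$. ∎

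### C. The Isoperimetric Ratio

For a convex body $V$ with area $|V|$, let $Q(V)=4\pi|V|/\operatorname{per}(V)^2\le1$.

**Lemma II.2.** *Let $P_1,\dots,P_n$ be convex bodies with disjoint interiors.*

*(a) If their union is a convex body $V$, then $\sum_iQ(P_i)\ge Q(V)$.*

*(b) If all of them meet one disc of radius $r$ and have diameter at least $r$, then $\sum_iQ(P_i)\le4\pi^2$.*

*Proof.* Part (a) follows from $\operatorname{per}(P_i)\le\operatorname{per}(V)$. For (b), shrink $P_i$ toward one of its points in the disc until its diameter is $r$. The resulting bodies $P_i'$ have disjoint interiors, lie in a disc of radius $2r$, and have perimeter at least $2r$. Summing $Q(P_i)=Q(P_i')\le\pi|P_i'|/r^2$ gives the claim. ∎

## III. Problem Formulation

Consider a power diagram with $m\ge2$ cells, all with nonempty interior. Let $\eta$ and $\eta_{\max}$ be the mean and the maximum of $\eta_{ij}$ over neighboring pairs, and put
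$$Q=\frac1m\sum_iQ(V_i),\qquad \epsilon=\frac1m\sum_i|\lambda(V_i)-1|.$$
The quantities $\eta$ and $Q$ are those of [1]. The error used there, $\max_i\lambda(V_i)-\min_i\lambda(V_i)$, is at least $\epsilon$.

We ask how large $Q$ can be when $\eta$ and $\epsilon$ are small. In particular, we seek the order of
$$Q^*(m,\theta)=\inf_\lambda\ \sup\{Q:\ \epsilon=0,\ \eta_{\max}\le\theta\},$$
where the generators range over $\mathbb R^2$. By Lemma II.2(a), every diagram has $Q\ge\pi/(4m)$.

## IV. Densities That Force Thin Cells

**Theorem IV.1.** *There is an absolute constant $C$ such that the following hold for every $m\ge2$.*

*(a) There is a density on $A$ such that, for all $\delta\in[0,1/2]$, every power diagram with $m$ cells and $\eta+\epsilon\le\delta$ satisfies*
$$Q\le C\Big(\frac{\log m}{m}+\delta\log^2\frac1\delta\Big).$$
*The last term is read as zero when $\delta=0$.*

*(b) For each $\theta\in[0,1)$ there is a density on $A$, depending on $m$ and $\theta$, for which every equitable power diagram with $\eta_{\max}\le\theta$ satisfies $Q\le C\log m/m$.*

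### A. The Density

Since $Q\le1$, we may assume $m\ge16$. Choose $L\ge1$ with $8\le m2^{-L}<16$. For (a), let $\rho=1/30$. For (b), let $\rho=\kappa^{-m}/30$, where $\kappa=(1+\theta)/(1-\theta)$. Put $\ell_k=\rho^k/2$.

We attach a rectangle $R_v$ to each node $v$ of the complete binary tree of depth $L$. At depth $k$ the rectangle has width $\ell_k$ and height $\ell_L$. The root rectangle is centered in $A$. The children of $v$ receive the left and right ends of $R_v$, and the space between them is the *gap* of $v$. The rectangles at depth $L$ are squares, which we call *leaves*. Distinct rectangles at depth $k$ are at least $(\rho^{-1}-2)\ell_k$ apart.

If an internal node $v$ has depth $k$, and $n_v$ leaves lie to the left of its gap, set
$$c_v=\lfloor n_vm2^{-L}\rfloor+\{k\sqrt2\},$$
where braces denote the fractional part. Let $\lambda_0$ be the measure of total mass $m$ that is carried by the leaves, is uniform on each, and has mass $c_v$ to the left of the gap of each $v$. Every leaf then has mass between $6$ and $18$. Our density on $A$ is
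$$\lambda=(1-m^{-3})\lambda_0+m^{-2}.$$
For any diagram,
$$\sum_i|\lambda_0(V_i)-1|\le E:=m\epsilon+2m^{-2}. \tag{1}$$

### B. The Effect of One Small Cell

Fix a diagram. A node $v$ of depth $k$ is *live* if $R_v$ meets a cell of diameter at most $\ell_k$. Ancestors of live nodes are live.

A cell is *local* to $v$ if either the whole cell or its generator lies within distance $10\ell_k$ of $R_v$. Let $d_i$ be the sum of $\eta_{ij}$ over the neighbors of $V_i$. The node $v$ is *charged* if the sum of $d_i$ over its local cells is at least $1/2$.

At a fixed depth the neighborhoods above are disjoint, so each cell is local to at most two nodes. By planarity, $\sum_id_i\le6m\eta$. Hence each depth has at most $24m\eta$ charged nodes.

**Lemma IV.2.** *Let $v$ be live, of depth $k\ge1$, and let $V_j$ meet $R_v$. If $v$ is not charged, then $\operatorname{dist}(g_j,R_v)\le10\ell_k$. If $\eta_{\max}\le\theta<1$, then $\operatorname{dist}(g_j,R_v)\le10\kappa^m\ell_k$, whether or not $v$ is charged.*

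*Proof.* Let $V_i$ meet $R_v$ and have diameter at most $\ell_k$. It misses $\partial A$ and is local to $v$. Under either hypothesis, Lemma II.1(a) gives $g_i\in V_i$.

Join interior points of $V_i$ and $V_j$ by a segment of length at most $2\ell_k$ that stays within $\ell_k$ of $R_v$ and avoids all vertices. It visits distinct cells, and consecutive ones are neighbors. Along it, follow the distance $r$ to the generator of the current cell. Initially $r\le\ell_k$, and inside a cell $r$ grows by at most the distance traveled. By Lemma II.1(b),
$$r\le3\ell_k\prod\frac{1+\eta_{ab}}{1-\eta_{ab}},$$
where the product is over the sides crossed so far, provided their defects are below $1$. This proves the second claim.

For the first, note that $(1+t)/(1-t)\le9^t$ on $[0,1/2]$. If all cells left so far are local to $v$, the crossed defects sum to less than $1/2$. Then $r\le9\ell_k$ in the current cell, so its generator is within $10\ell_k$ of $R_v$ and it too is local. Induction completes the proof. ∎

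### C. Proof of Theorem IV.1

Call a node a *fork* if both its children are live. Call it *separating* if no cell meets leaves on both sides of its gap.

All leaves lie in one horizontal strip of height $\ell_L$. By convexity, a cell meeting leaves on both sides of a gap meets the rectangles of both children. Lemma IV.2 and the choice of $\rho$ therefore give two facts:

- In (a), every fork is separating or has a charged child.
- In (b), every fork is separating.

Fix $1\le h\le L$. From now on consider only the $2^{L-h}$ subtrees rooted at depth $L-h$.

*Counting forks.* In each subtree, list the forks in the left-to-right order of their gaps. Consecutive forks have different depths, because the lowest common ancestor of two forks of equal depth is a fork lying between them.

Suppose two consecutive forks are both separating, and their depths differ by $q$, where $1\le q<h$. The cells that meet the leaves between the two gaps meet no other leaves. Their total $\lambda_0$-mass is therefore $\pm q\sqrt2$ modulo $1$. If $p$ is the integer nearest to $q\sqrt2$, these cells contribute at least
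$$|q\sqrt2-p|\ge\frac1{q\sqrt2+p}\ge\frac1{4h}$$
to the sum in (1). Different pairs involve disjoint sets of cells, so there are at most $4hE$ such pairs.

There are at most $24hm\eta$ nonseparating forks, and each belongs to at most two consecutive pairs. The total number of forks thus satisfies
$$F\le2^{L-h}+4hE+48hm\eta, \tag{2}$$
and in (b) the last term is absent. Each depth has at most $2^{L-h}+F$ live nodes. So the number of live nodes in the subtrees satisfies
$$H\le(h+1)(2^{L-h}+F). \tag{3}$$

*Summing the ratios.* Let $V_i$ meet a leaf and have diameter greater than $\ell_L$. On the path from depth $L-h$ to that leaf, assign $V_i$ to the first node whose depth $k$ satisfies $\operatorname{diam}V_i>\ell_k$. This node has depth $L-h$ or has a live parent. By Lemma II.2(b), the ratios of all assigned cells sum to at most $4\pi^2(2^{L-h}+2H)$.

Any leaf met by an unassigned cell is live. The unassigned cells therefore have total $\lambda_0$-mass at most $18H$, and by (1) there are at most $18H+E$ of them. Combining this with (2) and (3),
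$$Q\le C\big(h2^{-h}+h^2(\epsilon+\eta)\big),$$
with $\eta$ absent in (b). Take $h=L$ for (b), and $h=\min\{L,\lceil\log_2(1/\delta)\rceil\}$ for (a). ∎

**Remark IV.3.** For the density in (a), an equitable Voronoi diagram has only $O(q^{-1}\log m)$ cells with ratio at least $q$. The quotient $\max\lambda/\min\lambda$ is polynomial in $m$. The proof does not use how mass is spread within a leaf, so the theorem also holds with smooth densities.

### D. On the Role of the Voronoi Condition

Equal workloads and convexity alone do not explain the loss.

**Proposition IV.4.** *Each density of Section IV-A admits an equitable power diagram with generators in $A$ and $Q\ge c$.*

*Proof.* Cut a cell of workload $1$ from the top of $A$, and another from the bottom, by horizontal lines. Slice the remaining band vertically into $m-2$ cells of workload $1$.

Each horizontal line crosses the leaves and removes at most an eighth of their height. What remains of a leaf has constant density and workload between $4$ and $19$. It thus contains a whole slice, with both sides between $\ell_L/19$ and $\ell_L$. There are more than $m/16$ leaves, so this partition has $Q\ge c$.

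Now take the equitable power diagram with positions $(\frac12,0)$, $(\frac12,1)$ and $(\frac12+i\zeta,\frac12)$ for $1\le i\le m-2$. Any two cells are separated by a line perpendicular to the difference of their positions. In a subsequential Hausdorff limit as $\zeta\downarrow0$, the first cell lies below all others, the second lies above all others, and the rest are separated from one another by vertical lines. The limit is equitable, so it is the partition above. Continuity of the isoperimetric ratio gives the claim for small $\zeta$. ∎

## V. Equitable Voronoi Diagrams That Attain the Bound

**Theorem V.1.** *For every $m\ge2$ and every density on $A$, there is an equitable Voronoi diagram with $m$ generators in $\mathbb R^2$ and $Q\ge c\log m/m$.*

Together with Theorem IV.1(b), this gives the following.

**Corollary V.2.** *For all $m\ge2$ and $0\le\theta<1$, we have $c\log m/m\le Q^*(m,\theta)\le C\log m/m$.*

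To prove the theorem, we build a coarse Voronoi diagram with integer workloads in which at least $c\log m$ cells have ratio at least $c$. We then split each generator into a tight cluster.

### A. From Integer Workloads to Equal Workloads

Let $T=\prod_{j=1}^n[t_j^-,t_j^+]$ be a box. Let $g_0(t),\dots,g_n(t)$ be distinct points depending continuously on $t\in T$, with Voronoi cells $V_j(t)$. Fix integer *targets* $N_0,\dots,N_n$ with sum $m$. Each generator except one is *paired* with a coordinate of $t$.

Call $t$ *stationary* if, for each $j\ge1$,
$$\lambda(V_j(t))<N_j\ \Rightarrow\ t_j=t_j^+,\qquad \lambda(V_j(t))>N_j\ \Rightarrow\ t_j=t_j^-.$$
At an interior stationary point, all targets are met.

**Lemma V.3.** *Suppose that*

*(i) every stationary point is interior to $T$;*

*(ii) there are fixed unit vectors $e_0,\dots,e_n$ such that, at every stationary point, each set $\{x\in V_j:(x-g_j)\cdot e_j\ge0\}$ has workload greater than $2$.*

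*Then, for some stationary $t$, there are equitable Voronoi diagrams with $m$ generators, arbitrarily close to the set $\{g_j(t)\}$, such that $mQ\ge\frac12\sum_jQ(V_j(t))$.*

*Proof.* See the Appendix. ∎

For $m\ge3$, take $n=0$ and an interior point $g_0$ near a side of $A$. The lemma gives an equitable Voronoi diagram with generators in $A$. For $m=2$, use two points symmetric about a halving line. Since $Q\ge\pi/(4m)$ always, we may now assume that $m$ exceeds any given absolute constant.

### B. A Center and a Sequence of Scales

**Lemma V.4.** *There is an absolute constant $D\ge2$ such that every density has a point $p\in A$ with $\lambda(B(p,2r))\le D\,\lambda(B(p,r))$ for all $r>0$.*

*Proof.* See the Appendix. ∎

Take $p$ as the origin, and write $B(r)=B(p,r)$ and $b(r)=\lambda(B(r))$. Let $u(a)$ be the unit vector of polar angle $a$, and let $W[a,a']$ be the closed sector of angles from $a$ to $a'$. Divide the plane into $360$ *basic sectors* of one degree. Put $\beta=1000$ and $K=\beta^5$.

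**Lemma V.5.** *Let $1\le M_-<M_+<m$. There are a basic sector $\Gamma$ and radii $r_0<\dots<r_L$, with $L\ge c\log(M_+/M_-)-1$ and $M_-\le b(r_0)\le b(r_L)\le M_+$, such that*
$$\lambda(\Gamma\cap B(r_k))\ge10M_k,\qquad M_k:=b(Kr_{k-1}),\qquad1\le k\le L. \tag{4}$$

*Proof.* Let $\Lambda=3600D^{\lceil\log_2K\rceil}$. Choose radii at which $b$ takes the values $M_-\Lambda^j\le M_+$, for $j\ge0$. In each of these discs, some basic sector holds at least $1/360$ of the workload. Keep the radii belonging to the most frequent sector. The doubling property gives (4). ∎

In particular $r_k>Kr_{k-1}$. We will use scale parameters
$$s_k\in[\beta^3r_{k-1},\ \beta r_k], \tag{5}$$
so that $s_k\ge\beta^2s_{k-1}$.

The origin will always be a generator. Write $U(g)$ for the Voronoi cell of $g$ in the whole plane, and $N(g)$ for its target. We use two comparisons.

**(F1)** If $x\in U(g)$, then $x\cdot g\ge\|g\|^2/2$, and hence $\|x\|\ge\|g\|/2$.

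**(F2)** Let $g,g'$ be generators with $g'\neq 0$ and $\|g\|\le\|g'\|/100$. If $\|x\|\ge10\|g'\|$ and the angle between $x$ and $g'$ is at most $85^\circ$, then $x\notin U(g)$.

The first compares $g$ with the origin. The second holds because $2x\cdot(g'-g)\ge20(\cos85^\circ-0.01)\|g'\|^2>\|g'\|^2$.

Put $\gamma=\log2/(4\log D)\le1/4$. Call a basic sector *heavy* if its workload is at least $m^{1-\gamma/2}$. There are two cases.

### C. Workload Concentrated in a Double Cone

Suppose some line through the origin makes an angle below $45^\circ$ with the axis of every heavy sector. Take this line as the first coordinate axis, and let $W_+=W[-46^\circ,46^\circ]$. The workload outside $W_+\cup(-W_+)$ is at most $M_-:=360m^{1-\gamma/2}$.

Apply Lemma V.5 with this $M_-$ and with $M_+=m/2$. Then $L\ge c\log m$. By (4) the sector $\Gamma$ is heavy, so we may assume $\Gamma\subset W_+$.

Choose $|\omega|\le10^\circ$ so that each of the directions $\omega,\ \omega+20^\circ,\ \omega-20^\circ$ makes an angle of at least $5^\circ$ with every side of $A$. This is possible because the forbidden values form intervals of length $10^\circ$ separated by at least $10^\circ$. Let $\omega_k$ cycle through these three angles. The generators are
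$$g_0=0,\qquad g_k=s_ku(\omega_k)\quad(1\le k\le L-1).$$
Pair $s_k$ with $g_{k-1}$, leaving $g_{L-1}$ unpaired, and put $s_0=0$.

By (F1), $-W_+\subset U(0)$. By (F1) and (F2),
$$\{x\in W_+:10s_{k-1}\le\|x\|<s_k/2\}\ \subset\ U(g_{k-1})\cap W_+\ \subset\ B(10s_k).$$
Hence $U(g_{k-1})\setminus(-W_+)$ has workload at most $2M_k$ when $s_k$ is at the lower end of (5), and at least $9M_k$ at the upper end. Set
$$N(g_0)=\lceil\lambda(-W_+)+5M_1\rceil,\qquad N(g_{k-1})=\lceil5M_k\rceil\quad(2\le k\le L-1),$$
and give the remainder to $g_{L-1}$. Condition (i) follows.

At a stationary point, $U(g_{k-1})$ has workload at least $3M_k>2$ in $W_+\setminus B(Kr_{k-1})$. This also holds for $k=L$, because $U(g_{L-1})$ contains $\Gamma\setminus B(Kr_{L-1})$. So (ii) holds with every vector equal to $u(0)$.

It remains to find round cells. Let $\omega_k=\omega$ and $k+2\le L-1$. Every direction in the half-plane $x\cdot g_k\ge0$ is within $85^\circ$ of $g_{k+1}$ or $g_{k+2}$. Thus $U(g_k)\subset B(10s_{k+2})$, and by (F1) it touches no $U(g_j)$ with $j>k+2$. Its outer normals are therefore within $1^\circ$ of $\omega+180^\circ$ or of $\omega\pm20^\circ$.

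Consequently, any two outer normals of $V=U(g_k)\cap A$ are at least $4^\circ$ from being opposite, unless they belong to opposite sides of $A$. As in [4, Lemma 1], such a separation implies roundness. Indeed, take a largest disc in $V$, of radius $r$. Either it touches opposite sides of $A$, so that $r=1/2$, or it touches three sides whose lines bound a triangle containing $V$. The angles of that triangle are at least $4^\circ$. In both cases $\operatorname{per}(V)\le Cr$, so $Q(V)\ge c$.

There are at least $c\log m$ such cells, and Lemma V.3 proves the theorem in this case.

### D. Workload Spread over Several Directions

Now suppose every line through the origin makes an angle of at least $45^\circ$ with the axis of some heavy sector. Apply Lemma V.5 with $M_-=1$ and $M_+=\sqrt m$. Then $c\log m\le L\le\log m$.

Use the hypothesis on the axis of $\Gamma$, and take the axis of the resulting heavy sector as the positive $x_1$-axis. Then $\Gamma$ lies in $W[44^\circ,136^\circ]$ or in its mirror image. Use the hypothesis again on the $x_1$-axis. After a reflection if needed,
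$$\lambda(W[-1^\circ,1^\circ])\ge m^{1-\gamma/2},\qquad\lambda(W[44^\circ,136^\circ])\ge m^{1-\gamma/2}. \tag{6}$$

The round cells will collect their workload near the origin. The cells that enclose them will reach along the positive $x_1$-axis to collect theirs.

**Strips of small workload.** Let $r_*=C_0\beta r_L\ge C_0s_L$, where $C_0$ is a sufficiently large absolute constant. Let $S_a$ be the strip of points within $r_*$ of the line $\mathbb Ru(a)$. A point $x$ lies in $S_a$ for at most a fraction $r_*/\|x\|$ of the angles $a$. With $j=\lfloor\log m/(4\log D)\rfloor$, the mean of $\lambda(S_a)$ over $a$ is thus at most
$$b(2^jr_*)+2^{-j}m\le CD^j\sqrt m+2^{-j}m\le Cm^{1-\gamma}.$$
By Markov's inequality, we can choose
$$\alpha\in[2^\circ,3^\circ],\quad\psi_-\in[40^\circ,44^\circ],\quad\psi_+\in[136^\circ,140^\circ],\quad\nu\in[195^\circ,205^\circ]$$
so that each of $S_{\pm\alpha},S_{\psi_\pm},S_\nu$ has workload at most $X:=Cm^{1-\gamma}$. In particular $b(r_*)\le X$.

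**Generators.** Put $\sigma=\tan\alpha$ and fix $s_1=\beta r_1$. The parameters are $s_2,\dots,s_L$ as in (5), slopes $\sigma_k^\pm\in[-\sigma,\sigma]$, and an angle $\psi\in[\psi_-,\psi_+]$. Let $\bar u=u(120^\circ)$ if $\Gamma$ is in the upper half-plane, and $\bar u=u(-120^\circ)$ otherwise. The generators are the origin, the points
$$a_k^\pm=s_k(\sigma_k^\pm,\pm1)\quad(1\le k\le L),\qquad q_k=\beta s_k\bar u\quad(1\le k<L),$$
and the point $z$ determined by
$$z\cdot u(\psi)=a_L^+\cdot u(\psi),\qquad z\cdot u(\nu)=a_L^-\cdot u(\nu). \tag{7}$$
Pair $s_k$ with $q_{k-1}$, pair $\sigma_k^\pm$ with $a_k^\pm$, and pair $-\psi$ with $z$. The origin is unpaired. Call $a_L^+,a_L^-,z$ the *outer* generators. All others have norm at most $s_L/\beta$.

The right sides of (7) are at least $s_L/2$ and $s_L/5$ respectively, and $\nu-\psi\in[55^\circ,165^\circ]$. Hence $s_L/2\le\|z\|\le8s_L$, and the polar angle of $z$ lies in $[105^\circ,230^\circ]$.

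Also $a_L^+\cdot u(\nu)<0$ and $a_L^-\cdot u(\psi)<0$. So $z$ maximizes both $g\cdot u(\psi)$ and $g\cdot u(\nu)$ over the generators, which gives
$$z+W[\psi,\nu]\subset U(z). \tag{8}$$

The vectors $z-a_L^+$ and $z-a_L^-$ have polar angles $\psi+90^\circ$ and $\nu-90^\circ$. Their bisectors pass within $8s_L$ of the origin. Using these bisectors and (F1), the cells $U(a_L^+)$, $U(z)$, $U(a_L^-)$ lie within distance $Cs_L\le r_*$ of, respectively,
$$W[-\arctan\sigma_L^+,\ \psi],\qquad W[\psi,\nu],\qquad W[\nu,\ 360^\circ+\arctan\sigma_L^-]. \tag{9}$$

Every direction in $W[8^\circ,352^\circ]$ is within $85^\circ$ of an outer generator. By (F2), every other generator $g$ satisfies
$$U(g)\subset B(80s_L)\cup W[-8^\circ,8^\circ]. \tag{10}$$

**The round cells.** By (F1), $U(q_{k-1})\subset W[8^\circ,352^\circ]$. Each direction of this sector is within $85^\circ$ of $a_k^+$, $a_k^-$ or $q_k$, with $z$ replacing $q_k$ when $k=L$. Let $\Gamma^+$ be $\Gamma$ widened by $4^\circ$ on each side. Its directions are within $80^\circ$ of $\bar u$. So (F1) and (F2) give
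$$\{x\in\Gamma^+:10\|q_{k-1}\|\le\|x\|<s_k/4\}\ \subset\ U(q_{k-1})\ \subset\ B(10\beta s_k). \tag{11}$$

For $2\le k<L$, (4) shows that $\Gamma\cap A$ has a point of norm greater than $Kr_k$. By convexity it has a point of norm $s_k/8$. By (11), the disc of radius $s_k/200$ about that point lies in $U(q_{k-1})$, and at least a quarter of this disc lies in $A$. Hence $Q(U(q_{k-1})\cap A)\ge c$ for these $L-2$ cells.

**Targets.** Put $N=\lceil10X\rceil$. Let $N(q_{k-1})=\lceil5M_k\rceil$ for $2\le k\le L$, let $N(a_k^\pm)=N$ for $k<L$, and let
$$\begin{aligned}N(a_L^+)&=\lceil\lambda(W[\alpha,\psi_+])\rceil+N,\\ N(z)&=\lceil\lambda(W[\psi_+,\nu])\rceil+N,\\ N(a_L^-)&=\lceil\lambda(W[\nu,360^\circ-\alpha])\rceil+N.\end{aligned}$$
The origin receives the remainder. By (6), for large $m$,
$$N(0)\ge m^{1-\gamma/2}-Cm^{1-\gamma}\log m\ge N.$$

**Condition (i).** Consider a stationary point.

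1. By (11), $\lambda(U(q_{k-1}))$ is at most $M_k$ at the lower end of (5), and at least $9M_k$ at the upper end. So each $s_k$ is interior, and $q_{k-1}$ meets its target.

2. If $\psi=\psi_+$, then (9) gives $\lambda(U(z))\le\lambda(W[\psi_+,\nu])+2X<N(z)$. If $\psi=\psi_-$, then (8) and (6) give $\lambda(U(z))\ge\lambda(W[\psi_-,\nu])-2X>N(z)$. So $\psi$ is interior, and $z$ meets its target.

3. No slope equals $-\sigma$, because its cell would then fall below its target. If $\sigma_L^+=-\sigma$, this follows from step 2 and from
$$\lambda(U(a_L^+))+\lambda(U(z))\le\lambda(W[\alpha,\nu])+2X<N(a_L^+)+N(z),$$
which holds by (9). If $\sigma_L^-=-\sigma$, it follows directly from (9). Now let $k<L$ and $\sigma_k^+=-\sigma$. For $x\in U(a_k^+)$ with $x_1\ge0$, comparison with the origin and with $a_L^+$ gives
$$0\le(s_L-s_k)(x_2-\sigma x_1)\le x\cdot(a_L^+-a_k^+)\le\|a_L^+\|^2/2.$$
Together with (10), this shows $U(a_k^+)\subset S_\alpha$, so its workload is at most $X<N$. The argument for $a_k^-$ is symmetric.

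4. By steps 1–3, no paired generator exceeds its target. Hence $\lambda(U(0))\ge N(0)>X$. Suppose $\sigma_k^+=\sigma$ for some $k\le L$. For $x\in U(0)$ with $x_1\ge0$, comparison with $a_k^+$ and $a_L^-$ gives $|x_2+\sigma x_1|\le s_L$. Together with (10), this gives $U(0)\subset S_{-\alpha}$, a contradiction. The case $\sigma_k^-=\sigma$ is symmetric.

So every stationary point is interior.

**Condition (ii).** By (9) and (10), each cell other than the $U(q_k)$ lies within $Cs_L$ of a fixed sector of angle at most $170^\circ$. Let $e$ be the axis of that sector. If $C_0$ is large, the part of the cell with $(x-g)\cdot e<0$ lies in $B(r_*)$. The rest has workload at least $N-X>2$.

For $q=q_{k-1}$, take $e=\bar u$. Suppose $x\in U(q)$ and $(x-q)\cdot\bar u<0$. Then $0\le x\cdot\bar u\le\|q\|$. Comparison with $a_{k-1}^\pm$ also gives $x\cdot a_{k-1}^\pm\le x\cdot q\le\|q\|^2$.

If $\|x\|\ge100\|q\|$, then $x$ is within $1^\circ$ of perpendicular to $\bar u$. It is therefore within $64^\circ$ of $a_{k-1}^+$ or $a_{k-1}^-$, which forces $\|x\|\le3\beta\|q\|$. In all cases $x\in B(Kr_{k-1})$. The rest of $U(q)$ has workload at least $4M_k>2$.

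Lemma V.3 now applies, and Theorem V.1 is proved. ∎

## VI. Conclusion

For general densities on a square, no policy can guarantee equal workloads, Voronoi cells and a mean isoperimetric ratio bounded below independently of $m$. When generators may lie anywhere in the plane, the best guarantee on that ratio has order $\log m/m$. Any fixed bound below one on the defects gives the same order.

Several questions remain. If generators must lie in $A$, our bounds leave a gap between $1/m$ and $\log m/m$. We have not determined $Q^*(m,\theta)$ for $\theta\ge1$, or whether the dependence on $\delta$ in Theorem IV.1 is optimal. Our hard densities depend on $m$, so they say nothing about a fixed density as $m\to\infty$. Finally, Theorem V.1 is an existence result and does not provide a distributed law.

## References

[1] M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, "Equitable partitioning policies for mobile robotic networks," arXiv:0903.5267, 2009.

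[2] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, no. 1, pp. 61–76, 1998.

[3] B. Aronov, P. Carmi, and M. J. Katz, "Minimum-cost load-balancing partitions," in *Proc. ACM Symposium on Computational Geometry*, 2006.

[4] M. de Berg, K. Onak, and A. Sidiropoulos, "Fat polygonal partitions with applications to visualization and embeddings," arXiv:1009.1866, 2010.

[5] G. Voinov, "Optimal-diameter partitions into regions of prescribed measure," arXiv:2609.23867, 2026.

[6] E. G. Birgin, A. Laurain, and T. C. Menezes, "Sensitivity analysis and tailored design of minimization diagrams," arXiv:2112.08160, 2021.

[7] O. Arslan and D. E. Koditschek, "Voronoi-based coverage control of heterogeneous disk-shaped robots," arXiv:1509.03842, 2015.

[8] P. Soberón, "Balanced convex partitions of measures in $\mathbb R^d$," arXiv:1010.6191, 2010.

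## Appendix

*Proof of Lemma V.3.* We use the standard derivation of the Poincaré–Miranda theorem from Brouwer's theorem. Limits of diagrams with colliding generators also appear in [8], for power diagrams.

The stationary points are the fixed points of the continuous map that adds $N_j-\lambda(V_j(t))$ to each $t_j$ and projects back onto $T$. They form a nonempty compact set $\Sigma$. By (i), all targets are met on $\Sigma$, and by (ii) each $N_j\ge3$.

*Fans.* Fix $j$ and $t\in\Sigma$. Let $\varphi$ be the angle of the ray from $g_j$, within the half-plane in (ii), that halves the workload of the set in (ii). Starting at $\vartheta_0=\varphi-\pi$, sweep a ray around $g_j$. For $0<l<N_j$, let $\vartheta_l$ be the angle at which it has swept workload $l$ in $V_j$. Put $\vartheta_{N_j}=\varphi+\pi$.

The directions of the rays that meet the interior of $V_j$ form either the whole circle or an open arc of length at most $\pi$ containing $\varphi$. Since $\lambda$ is positive, the swept workload increases strictly there. So all these angles are unique and continuous on $\Sigma$.

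Each gap $\vartheta_l-\vartheta_{l-1}$ is less than $\pi$. Otherwise its sector, which has workload $1$, would contain one of the two halves of the set in (ii).

The conditions that all gaps lie in $(0,\pi)$ are convex. By Tietze's theorem, followed by projection onto the convex hull of the values taken on $\Sigma$, the angles extend continuously to $T$ with these conditions preserved. Choose $\xi_*>0$ so that they remain true when each $\vartheta_l$, $0<l<N_j$, is shifted by any $\xi_{jl}\in[-\xi_*,\xi_*]$.

*Clusters.* Circumscribe about the unit circle the polygon whose outer normals have the shifted angles. It has $N_j$ vertices $v_{jl}$, and their normal cones are the sectors of the fan. Replace $g_j$ by the points $g_j+\zeta v_{jl}$. For small $\zeta>0$ this gives $m$ distinct generators, and
$$\|x-g_j-\zeta v_{jl}\|^2=\|x-g_j\|^2-2\zeta\,v_{jl}\cdot(x-g_j)+O(\zeta^2).$$
Hence, as $(t,\xi,\zeta)\to(t',\xi',0)$, the indicator of cell $(j,l)$ converges almost everywhere to that of the $l$-th sector of $V_j(t')$.

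On the enlarged box of parameters $(t,\xi)$, pair $t_j$ with the total workload of cluster $j$, with target $N_j$. Pair $\xi_{jl}$ with the workload of the first $l$ cells of cluster $j$, with target $l$. Brouwer's theorem gives a stationary point for each small $\zeta$.

Along a sequence $\zeta\downarrow0$, these points converge to a stationary point $(t',\xi')$ of the limiting problem. Then $t'\in\Sigma$. Moreover $\xi'=0$, because a positive shift overshoots its target and a negative shift undershoots it. The limit is interior, so for small $\zeta$ in the sequence all targets are met. Cluster $0$ then has workload $N_0$ as well, and every cell has workload $1$.

These cells are convex and converge in measure to convex bodies, so they converge in the Hausdorff metric. Their isoperimetric ratios therefore converge, and Lemma II.2(a) completes the proof. ∎

*Proof of Lemma V.4.* Put $h_j=2\cdot4^{-j}$ and $f_j(x)=\lambda(B(x,h_j))$. Each $f_j$ is continuous with compact support. Let $x_0$ maximize $f_0$, and let $x_{j+1}$ maximize $f_{j+1}(y)e^{-2\|y-x_j\|/h_j}$. By the triangle inequality,
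$$f_j(y)\le f_j(x_j)\,e^{\|y-x_j\|/h_j}\qquad\text{for all }j\text{ and }y. \tag{12}$$

The disc $B(x_j,h_j)$ is covered by at most $81$ discs of radius $h_{j+1}$ centered in it. With $c_0=e^{-2}/81$ and $\tau=\|x_{j+1}-x_j\|/h_j$, this gives
$$c_0f_j(x_j)\le f_{j+1}(x_{j+1})e^{-2\tau}\le f_j(x_j)e^{-\tau},$$
where the second inequality uses $f_{j+1}\le f_j$ and (12). Thus $\tau<7$ and $f_{j+1}(x_{j+1})\ge c_0f_j(x_j)>0$.

The points $x_j$ therefore converge to some $p\in A$, with $\|p-x_j\|\le10h_j$. Using (12) again,
$$\lambda(B(p,h_j))\le e^{10}f_j(x_j)\le e^{10}c_0^{-4}f_{j+4}(x_{j+4})\le e^{10}c_0^{-4}\lambda(B(p,h_j/16)).$$
For $2r\le h_0$, apply this with $h_{j+1}<2r\le h_j$. For larger $r$, apply it with $j=0$, noting that $A\subset B(p,h_0)$. The lemma follows with $D=e^{10}c_0^{-4}$. ∎
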